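# The Exact Boundary Between Privacy and Utility, and the Disclosure Beyond It

Claude

*Autonomous unpublished manuscript*

## Abstract

A relation with $n$ tuples from a domain of size $m$ is to be published so that any counting query can later be estimated within $O(\sqrt n)$. An adversary whose prior for a tuple is at most $d$ should end with a posterior of at most $\gamma$. Rastogi, Suciu and Hong showed that this is possible for $d=O(n/m)$ and impossible for $d=\Omega(n/\sqrt m)$. We show that the boundary lies at $n/m$, and that beyond it no anonymization discloses fewer tuples than a raw random sample. If $d=\omega(n/m)$, every useful algorithm lets a tuple-independent adversary, who knows no tuple of the relation in advance, identify a constant fraction of it with near certainty. For error at least $\sqrt n/2$, the optimal fraction is asymptotically the sampling rate that gives the same accuracy. This follows from a sharp inequality between accuracy and posterior belief that holds for every algorithm, private or not. The same inequality yields the optimal error under $(d,\gamma)$-privacy, including its leading constant, and the optimal error against adversaries who know exclusion constraints.

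## 1 Introduction

A published data set must serve queries that nobody has yet asked. To do so it has to carry information about individual records, and an adversary can combine that information with what he already believes. It is natural to ask how much prior knowledge can be tolerated.

An impossibility theorem usually answers by exhibiting one view, one tuple and one adversary for which privacy fails. The view may be very unlikely, and the adversary may know all the rest of the database. Here we locate the tolerable amount of prior knowledge exactly. We also count how many tuples are disclosed, on average, to an adversary who has slightly more.

### 1.1 Background

Suppose a registry of $n$ records must support every counting query within $\pm\sqrt n$ at 95% confidence. One option is to publish a random sample. The textbook formula [2] calls for about 49% of the records, and each of them is fully disclosed. Another option is to mix the records with random fake ones, so that each published record is deniable. Deniability is lost, however, against an adversary who can rule out most of the fakes. One may hope that a more ingenious encoding resists such an adversary.

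Rastogi, Suciu and Hong [1] formalized this question through a bound $d$ on the adversary's prior tuple probabilities. Random insertions and deletions succeed when $d=O(n/m)$. Sharpening an argument of Dwork, McSherry, Nissim and Smith [3], they showed that every method fails when $d=\Omega(n/\sqrt m)$. The thresholds differ by a factor $\sqrt m$, and the second is vacuous unless $m=\Omega(n^2)$. We know of no published result that closes this gap.

### 1.2 Our Contributions

Fix a failure probability $\epsilon$, and let $z$ be the two-sided normal quantile ($z\approx1.96$ for $\epsilon=0.05$). The sample size needed for additive error $\Delta$ is asymptotically

$$s=\frac{z^2n^2}{z^2n+4\Delta^2}. \tag{1}$$

Consider any algorithm with error $\Delta$, where $\sqrt n/2\le\Delta=o(n)$.

* An adversary whose prior is $(1+o(1))\,n/m$ on *every* tuple assigns the true tuples an expected total posterior of at least $(1-o(1))s$ (Theorem 3.1).
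* If $d=\omega(\Delta^2/m)$, a tuple-independent adversary with all priors at most $d$ identifies at least $(1-o(1))s$ true tuples in expectation, each with posterior arbitrarily close to 1 (Theorem 3.5).

Sampling attains both bounds. In the example, once $d=\omega(n/m)$, every method asymptotically discloses about 49% of the registry or more.

We then determine the boundary itself. Let $b=md(1-\gamma)/\gamma$, and suppose that $d\to0$, $b=\Omega(n)$ and $b=o(n^2)$. Up to a factor $1+o(1)$, the least error over all algorithms is as follows.

| Adversaries | Optimal error | Theorems |
|---|---|---|
| $d$-independent | $\frac z2\sqrt b$ | 3.6, 4.1, 4.2 |
| $d$-exclusive (positive leakage) | $\frac z2\sqrt{2b+2\sqrt{b^2+bn}}$ | 5.1, 5.2 |

In particular, error $O(\sqrt n)$ requires $d=O(n/m)$. Both lower bounds use only positive leakage. The second needs none of the bucketization assumptions made in [1].

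Several earlier lines of work are close to ours. Reconstruction attacks [4, 5] also assume no privacy definition, but for subset counts they need error below a small multiple of $\sqrt n$. We allow every multiple, and larger errors up to $o(n)$. McGregor et al. [6] prove lower bounds of square-root order for two-party private inner products. Wang, Ying and Zhang [7] find the order of the minimax error of a query-independent, differentially private release, with the row alphabet and privacy parameter fixed. Our first two results make no worst-case privacy assumption. Hadar et al. [8] obtain a sharp constant for the related problem of estimating a correlation from a message of bounded length. They constrain entropy, whereas we constrain posterior probabilities.

The proofs borrow three known ideas: the pinning lemma [9, 10], the two-sample proof that random projections are Gaussian [11], and the energy increment argument of regularity lemmas. The matching algorithms are the insert-remove algorithm of [1], a form of randomized response [12], with different parameters and a different estimator.

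**Overview** Sec. 2 fixes the model. Sec. 3 proves the lower bounds, Sec. 4 matches them, and Sec. 5 treats exclusions. Three technical lemmas are proved in the Appendix.

## 2 Notations and Definitions

The domain $D$ has size $m$. An instance is a set $I\subseteq D$, with indicator vector $x\in\{0,1\}^D$. We write $J+t$ for $J\cup\{t\}$, $\|\cdot\|$ for the Euclidean norm, and $TV$ for total variation distance.

Asymptotic statements refer to sequences with $n\to\infty$. The constants $\epsilon,\gamma\in(0,1)$ are fixed, and everything else may depend on $n$. Let $\Phi$ be the standard normal distribution function and put $\Psi(y)=2\Phi(y)-1$. The function $\Psi$ is increasing and concave on $[0,\infty)$, and $z$ is defined by $\Psi(z)=1-\epsilon$.

**Modeling the Adversary** An adversary is a prior distribution on instances. As in [1], he is computationally unbounded.

**Modeling the Algorithm** An algorithm assigns to every instance $I$ a distribution $Pr[V|I]$ on a countable set of views. Views need not be subsets of $D$.

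### 2.1 Classification of Adversaries

**Definition 2.1** ([1]). *An adversary is $d$-bounded if every tuple has prior at most $d$ or equal to 1. He is $d$-independent if, in addition, the tuples are independent. He is $d$-exclusive if he is $d$-bounded and $D$ is partitioned into blocks, each of which independently contributes exactly one tuple.*

We take independence between blocks to be mutual, as the privacy proof in [1] does. We will also give an adversary very weak evidence about each tuple.

**Definition 2.2.** *An $\eta$-hint is a family $Z=(Z_t)_{t\in D}$ of finite-valued variables that are independent given $(I,V)$. The conditional law of $Z_t$ depends only on $t$ and $x_t$, and its laws for $x_t=1$ and $x_t=0$ agree pointwise within a factor $e^\eta$.*

Conditioning a tuple-independent prior on an $\eta$-hint leaves it tuple-independent. The odds of each tuple change by a factor of at most $e^\eta$.

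A *probe of bias $\theta$* is a vector $q\in\{\pm1\}^D$ whose coordinates, given $(I,V)$, are independent with means $\theta x_t$. For $0\le\theta\le1/2$, any $j$ conditionally independent probes form a $2j\theta$-hint.

### 2.2 Privacy

**Definition 2.3** ([1]). *A tuple with prior at most $d$ suffers positive leakage if its posterior exceeds $\gamma$. It suffers negative leakage if its posterior is less than $d/\gamma$ times its prior. An algorithm is $(d,\gamma)$-private if neither occurs, for any $d$-independent adversary and any view of positive probability.*

Call an algorithm *safe* against a class of adversaries if it has no positive leakage against them. Put

$$K=\frac{\gamma(1-d)}{d(1-\gamma)}.$$

The following translation into likelihood ratios is standard (compare [1, 13]).

**Proposition 2.4.** *Let $d<\gamma$.*

*(a) An algorithm is safe against $d$-independent adversaries if and only if $Pr[V|J+t]\le K\,Pr[V|J]$ for all $V$, $J$ and $t\notin J$. If also $Pr[V|J+t]\ge\frac d\gamma Pr[V|J]$ always holds, it is $(d,\gamma)$-private.*

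*(b) If $Pr[V|J+t]\le K\,Pr[V|J+u]$ for all $V$, $J$ and $t,u\notin J$, the algorithm is safe against $d$-exclusive adversaries. Conversely, such safety implies*

$$|H|\,Pr[V|J+t]\le K\sum_{u\in H}Pr[V|J+u] \tag{2}$$

*whenever $t\notin J$, $H\cap(J+t)=\emptyset$ and $|H|\ge1/d$.*

**Proof:** A tuple with prior $p$ and likelihood ratio $\ell$ has posterior $p\ell/(p\ell+1-p)$. This is at most $\gamma$ when $p\le d$ and $\ell\le K$. It exceeds $\gamma$ when $p=d$ and $\ell>K$. It is always at least $p\min(\ell,1)$.

For sufficiency, average the assumed inequalities over the rest of the instance, which is independent of $t$ in (a) and of the block of $t$ in (b).

For necessity in (a), take the adversary who gives probability $d$ to $J+t$ and $1-d$ to $J$. In (b), give probability $d$ to $J+t$ and $(1-d)/|H|\le d$ to each $J+u$ with $u\in H$. The blocks are $D\setminus J$ and the singletons of $J$. ∎

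### 2.3 Utility

A query is a set $Q\subseteq D$, with answer $Q(I)=|Q\cap I|$. We identify $Q$ with the vector $q\in\{\pm1\}^D$ that equals $1$ exactly on $Q$. Then

$$2Q(I)=|I|+\langle q,x\rangle. \tag{3}$$

**Definition 2.5.** *An algorithm with estimator $EST$ is $(\Delta,\epsilon)$-accurate on $I$ if, for every $Q$,*

$$Pr\big[\,|EST(Q,V)-Q(I)|\ge\Delta \;\big|\; I\,\big]\le\epsilon .$$

*It is accurate on a prior if it is accurate on a set of instances of prior probability $1-o(1)$.*

In [1] an algorithm is called *useful* if for every $\epsilon$ there is a constant $\rho$ for which it is $(\rho\sqrt{|I|},\epsilon)$-accurate on every $I$.

### 2.4 Discussion

Call a prior *regular* if $\mathbf E|I|=n$ and $\mathbf{Var}|I|\le n$. We use two regular priors. The *Bernoulli prior* includes each tuple independently with probability $n/m$. The *uniform prior* is uniform on the instances of size $n$. By Chebyshev's inequality, a useful algorithm is $((1+o(1))\rho\sqrt n,\epsilon)$-accurate on every regular prior.

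The results on optimal error concern the regime

$$d\to0,\qquad b:=md\,\frac{1-\gamma}{\gamma}=\Omega(n),\qquad b=o(n^2). \tag{R}$$

Here $n=o(m)$ and $b\sim m/K$. The regime contains the boundary case $d=kn/m$, for any constant $k>0$ and $n=o(m)$.

## 3 Impossibility Results

We first show that accuracy alone forces large posteriors. We then derive the consequences for $(d,\gamma)$-privacy.

### 3.1 The Strong Impossibility Result

Given a prior and a hint $Z$, write

$$U=(V,Z),\qquad h=\mathbf E[x\mid U].$$

Thus $h_t$ is the posterior of $t$. The expected total posterior of the true tuples is

$$\mathbf E\sum_{t\in I}h_t=\mathbf E\langle h,x\rangle=\mathbf E\|h\|^2 .$$

**Theorem 3.1** (Strong Impossibility). *Let an algorithm be $(\Delta,\epsilon)$-accurate on a regular prior, where $\sqrt n/2\le\Delta=o(n)$. Let $\eta\le1$ satisfy $\eta n/\Delta\to\infty$. Then there is an $\eta$-hint for which*

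$$\mathbf E\sum_{t\in I}h_t\ \ge\ (1-o(1))\,\frac{z^2n^2}{z^2n+4\Delta^2}=(1-o(1))\,s.$$

The corresponding theorem of [1] assumes a bound on the likelihood ratios of all views and neighboring instances. Theorem 3.1 assumes none, and $m$ does not appear in it. With the Bernoulli prior and $\eta=\sqrt{\Delta/n}$, the adversary who has seen the hint is tuple-independent, and all his priors are $(1+o(1))n/m$.

The proof has two cases. When $\Delta=\Theta(\sqrt n)$ we obtain a finer statement. For $\rho>0$ define a continuous increasing function on $[0,1]$ by

$$\psi_\rho(g)=\Psi\Big(2\rho\sqrt{\tfrac g{1-g}}\Big),\qquad\psi_\rho(1)=1 .$$

**Proposition 3.2.** *Let an algorithm be $(\Delta,\epsilon)$-accurate on a regular prior, where $\Delta/\sqrt n\to\rho\in(0,\infty)$. Let $\eta\le1$ and $\eta\sqrt n\to\infty$. There is an $\eta$-hint such that, with $G=\min(1,\|h\|^2/n)$,*

$$\mathbf E|\langle h,x-h\rangle|=o(n)\qquad\text{and}\qquad\mathbf E\,\psi_\rho(G)\ge1-\epsilon-o(1).$$

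**Proof:** Take the hint of Lemma A.2, which gives the first assertion. Let $x'$ be a conditionally independent copy of $x$ given $U$. The lemma also gives $\mathbf E|\langle x-h,x'-h\rangle|=o(n)$.

Regularity implies $|I|/n\to1$ in $L^1$. Since $\|h\|^2\le\mathbf E[\,|I|\mid U]$, also $\|h\|^2/n-G\to0$ in $L^1$. Now $\|x-h\|^2=|I|-\|h\|^2-2\langle h,x-h\rangle$. Hence, in probability,

$$\frac{\|x-h\|^2}n-(1-G)\to0,\qquad\frac{\|x-x'\|^2}n-2(1-G)\to0. \tag{4}$$

*Step 1: a random query.* Let $q$ be uniform on $\{\pm1\}^D$ and independent of everything else. Put

$$T=\frac{\langle q,x\rangle}{\sqrt n},\quad W=\frac{\langle q,h\rangle}{\sqrt n},\quad Y=\frac{|I|-n}{\sqrt n},\quad M=\frac{2EST(Q,V)-n}{\sqrt n}.$$

The first three have bounded second moments, and we regard $M$ as a point of the compact space $[-\infty,\infty]$. Every subsequence therefore has a further subsequence along which $(G,Y,W,T,M)$ converges in law. It suffices to prove $\mathbf E\psi_\rho(G)\ge1-\epsilon$ for each such limit.

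The variable $T$ is a function of $(I,q)$. By (3) and accuracy, for each $c>2\rho$ and each bounded continuous $f\ge0$,

$$\mathbf E\big[f(T)\mathbf 1\{|M-Y-T|\le c\}\big]\ge(1-\epsilon)\mathbf Ef(T)-o(1).$$

The integrand on the left is upper semicontinuous, so the inequality passes to the limit. Letting $c\downarrow2\rho$, the limit satisfies

$$Pr\big[\,|M-Y-T|\le2\rho\mid T\,\big]\ge1-\epsilon\quad\text{almost surely.} \tag{5}$$

*Step 2: the limit is Gaussian.* For fixed real $\xi$ and any $v\in[-1,1]^D$,

$$\mathbf E_q\,e^{i\xi\langle q,v\rangle/\sqrt n}=\prod_t\cos\frac{\xi v_t}{\sqrt n}=e^{-\xi^2\|v\|^2/(2n)}+O\Big(\frac{\|v\|^2}{n^2}\Big). \tag{6}$$

Taking $v=h$ shows that, in the limit,

$$W\mid(G,Y)\ \sim\ \mathcal N(0,G). \tag{7}$$

Before passing to the limit, let $\varphi$ be a bounded continuous real function, and set

$$\chi=e^{-\xi^2(1-G)/2},\qquad\Gamma=\varphi(Y)\big(e^{i\xi(T-W)}-\chi\big).$$

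Let $\Gamma'$ be the same expression with $x'$ in place of $x$. Then

$$\mathbf E\big|\mathbf E[\Gamma\mid U,q]\big|^2=\mathbf E\,\Gamma\overline{\Gamma'}.$$

On the right, average over $q$ first. By (4) and (6), the product of the two parentheses averages to $\chi^2-\chi^2-\chi^2+\chi^2=0$, up to a bounded term that tends to zero in probability. So $\mathbf E[\Gamma\mid U,q]\to0$ in $L^2$.

Since $(G,W,M)$ is a function of $(U,q)$, we get $\mathbf E[f(G,W,M)\Gamma]\to0$ for every bounded continuous $f$. Products $f(G,W,M)\varphi(Y)$ determine finite measures. Hence, in the limit,

$$T\mid(G,Y,W,M)\ \sim\ \mathcal N(W,1-G). \tag{8}$$

*Step 3: a location problem.* By (7) and (8), $T$ is standard normal and independent of $(G,Y)$. Given $T=\tau$, the other variables can be generated as follows:

1. Draw $(G,Y)$ from a law that does not depend on $\tau$.
2. Draw $W\sim\mathcal N(G\tau,\,G(1-G))$.
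3. Draw $M$ from a kernel that depends only on $(G,Y,W)$.

Let $P_\tau$ be the resulting law of $M-Y$. Two normal laws with standard deviation $\sigma$ and means $2\delta$ apart are at distance $\Psi(\delta/\sigma)$. Therefore

$$TV(P_\tau,P_{\tau+4\rho'})\le\mathbf E\,\psi_{\rho'}(G)\qquad\text{for all }\rho'>0.$$

The degenerate values $G=0$ and $G=1$ contribute $0$ and at most $1$, as required.

Fix $\rho'>\rho$. By (5) there is a progression $\tau_i=\tau_0+4\rho'i$ such that each $P_{\tau_i}$ gives mass at least $1-\epsilon$ to $[\tau_i-2\rho,\tau_i+2\rho]$. These intervals are disjoint. Lemma A.1, with $N\to\infty$, gives $\mathbf E\psi_{\rho'}(G)\ge1-\epsilon$. Finally let $\rho'\downarrow\rho$. ∎

For larger errors a uniformly random query is too easy to answer, so we correlate the query with the instance.

**Proposition 3.3.** *Theorem 3.1 holds when $\Delta/\sqrt n\to\infty$.*

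**Proof:** Here $s\sim(zn/(2\Delta))^2$. If the claim fails, there is a constant $0<c<z$ such that, along a subsequence, every $\eta$-hint has

$$\mathbf E\|h\|^2\le\Big(\frac{cn}{2\Delta}\Big)^2. \tag{9}$$

Fix $\kappa>1$ and an integer $N$ with $\Psi(\kappa c)<1-\epsilon-1/N$. Put $\theta_i=4\kappa\Delta i/n$ for $0\le i\le N$, and $\theta=\theta_N$. Then $\theta\to0$ and $j^*=\lfloor\eta/(2\theta)\rfloor\to\infty$.

*Step 1: choosing the hint.* Let $Z^1,Z^2,\dots$ be conditionally independent probes of bias $\theta$. Put

$$U_j=(V,Z^1,\dots,Z^j),\qquad e_j=\mathbf E\big\|\mathbf E[x\mid U_j]\big\|^2.$$

The $e_j$ are nondecreasing, and they obey the bound (9) for $j\le j^*$. So some $j<j^*$ satisfies

$$\theta^2(e_{j+1}-e_j)\le(2\kappa Nc)^2/j^*=o(1).$$

Take $U=U_j$ and $h=\mathbf E[x\mid U]$.

*Step 2: a further probe is nearly a product.* Multiply the coordinates of $Z^{j+1}$ by independent signs of mean $\theta_i/\theta$. The result $q$ is a probe of bias $\theta_i$. Let $P_i$ be the law of $(U,q)$. Let $\tilde P_i$ have the same marginal for $U$, with the $q_t$ conditionally independent of means $\theta_ih_t$.

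Order $D$ arbitrarily. Under $P_i$, the mean of $q_t$ given $(U,q_{<t})$ is $\theta_i\mathbf E[x_t\mid U,q_{<t}]$. The chain rule for relative entropy and (16) give

$$KL(P_i\|\tilde P_i)\le2\theta^2\sum_t\mathbf E\big(\mathbf E[x_t\mid U,q_{<t}]-h_t\big)^2\le2\theta^2(e_{j+1}-e_j)=o(1).$$

The second inequality is conditional Jensen, since $(U,q_{<t})$ is computed from $U_{j+1}$ and independent randomness. Pinsker's inequality, Lemma A.3, the concavity of $\Psi$ and (9) now yield

$$TV(P_i,P_{i+1})\le\mathbf E\,\Psi\Big(\frac{2\kappa\Delta\|h\|}n\Big)+o(1)\le\Psi(\kappa c)+o(1). \tag{10}$$

*Step 3: the probe as a query.* Under bias $\theta_i$, identity (3) and regularity give

$$\mathbf E\big(2Q(I)-n-\theta_in\big)^2=O(n)=o(\Delta^2).$$

Given $I$, the query is independent of $V$, so accuracy applies. Thus the event

$$|2EST(Q,V)-n-\theta_in|<2\kappa\Delta$$

has $P_i$-probability at least $1-\epsilon-o(1)$. These $N+1$ events are disjoint. Lemma A.1 and (10) contradict the choice of $\kappa$ and $N$. ∎

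**Proof of Theorem 3.1:** Pass to subsequences. By Proposition 3.3 it remains to treat $\Delta/\sqrt n\to\rho\in[1/2,\infty)$. The derivative $\psi_\rho'(g)$ is a positive multiple of $e^{-2\rho^2g/(1-g)}g^{-1/2}(1-g)^{-3/2}$. Hence

$$(\ln\psi_\rho')'(g)=-\frac{(4\rho^2-1)g+(1-2g)^2}{2g(1-g)^2}\le0,$$

so $\psi_\rho$ is concave. Proposition 3.2 and Jensen's inequality give $\psi_\rho(\mathbf EG)\ge\Psi(z)-o(1)$. Therefore

$$\mathbf E\|h\|^2/n\ge\mathbf EG\ge\frac{z^2}{z^2+4\rho^2}-o(1).\qquad∎$$

The hint barely changes the adversary's tuple probabilities, but it cannot be omitted.

**Example 3.4** Under the uniform prior, publish $I$ together with $N-1$ independent uniform decoy instances, in random order. Without a hint the $N$ candidates are equally likely, so $\mathbf E\sum_{t\in I}h_t\le n/N+n^2/m$.

Answer $Q$ from the candidate whose count is farthest from $n|Q|/m$. By Hoeffding's inequality, a decoy deviates by $w$ or more with probability at most $2e^{-2w^2/n}$. If no decoy does, the error is below $2w$. So the algorithm is accurate with $\Delta^2=2n\ln(2N/\epsilon)$, and $s=\Theta(n/\ln N)$. For large constant $N$ and $n=o(m)$, this far exceeds the total posterior without a hint.

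### 3.2 Impossibility for $(d,\gamma)$-Privacy

With a little more prior knowledge, the posterior mass of Theorem 3.1 turns into outright identification.

**Theorem 3.5.** *Let an algorithm be $(\Delta,\epsilon)$-accurate on the Bernoulli prior, where $\sqrt n/2\le\Delta=o(n)$. Let $d<1$ satisfy $dm/\Delta^2\to\infty$. There is side information, independent of $V$ given $I$, with the following properties.*

* *Conditioned on any value of it, the prior is tuple-independent and every tuple has probability at most $d$.*
* *For every fixed $\gamma<1$, the expected number of tuples of $I$ with posterior above $\gamma$ is at least $(1-o(1))s$.*

*The expectation is over the instance, the side information and the view.*

**Proof:** Take $Z$ and $h$ from Theorem 3.1 with $\eta=1$. Put $p=n/m$ and $\nu=4p/d$. Both tend to zero. Let $R\supseteq I$ contain each tuple outside $I$ independently with probability $\nu$. The side information is $(Z,R)$.

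Given $(Z,R)$ the tuples are independent. Those outside $R$ have probability zero. Those in $R$ have odds at most $e\,p/((1-p)\nu)\le d$.

By (1), $\omega:=\nu n/s=O(\Delta^2/(dm))\to0$. Put $\lambda=\sqrt\omega\,s/n$, and consider the list $L=\{t\in R:h_t\ge\lambda\}$. Then

$$\mathbf E|L\cap I|=\mathbf E\sum_th_t\mathbf 1\{h_t\ge\lambda\}\ge\mathbf E\|h\|^2-\lambda n\ge(1-o(1))s,$$

$$\mathbf E|L\setminus I|=\nu\,\mathbf E\sum_t(1-h_t)\mathbf 1\{h_t\ge\lambda\}\le\frac\nu\lambda\,\mathbf E|L\cap I|=\sqrt\omega\;\mathbf E|L\cap I|.$$

Let $h'_t$ be the posterior given $(V,Z,R)$. These variables determine $L$, so

$$\mathbf E\,|\{t\in L:h'_t\le\gamma\}|\le\frac{\mathbf E\sum_{t\in L}(1-h_t')}{1-\gamma}=\frac{\mathbf E|L\setminus I|}{1-\gamma}=o\big(\mathbf E|L\cap I|\big).$$

All remaining tuples of $L\cap I$ have posterior above $\gamma$. ∎

In particular, suppose $d=\omega(n/m)$. A useful algorithm, whose constant we may take to be $\rho\ge1/2$, then has positive leakage on an expected fraction at least $z^2/(z^2+4\rho^2)-o(1)$ of the database. This closes the gap in [1]. The next theorem gives the constant at the boundary, and needs accuracy at only one database size.

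**Theorem 3.6.** *Assume (R). If an algorithm is safe against $d$-independent adversaries and $(\Delta,\epsilon)$-accurate on all instances of size $n$, then*

$$\Delta\ge(1-o(1))\,\frac z2\sqrt b.$$

**Proof:** Otherwise, increasing $\Delta$ if necessary, we have $\Delta=c\frac z2\sqrt b$ along a subsequence, for a constant $0<c<1$. We may assume $b/n\to a\in(0,\infty]$. Use the uniform prior and $\eta=\sqrt{\Delta/n}\to0$.

Take any $\eta$-hint, and put $F=\langle h,x\rangle$ and $h(J)=\sum_{t\in J}h_t$. For $t\in I$ we have $n-h(I\setminus\{t\})\le n+1-F$. So, with $0/0=0$,

$$\frac F{n+1-F}\le\sum_{t\in I}\frac{h_t}{n-h(I\setminus\{t\})}.$$

Proposition 2.4(a) gives $Pr[U|J+t]\le Ke^\eta Pr[U|J]$. Also $\sum_{t\notin J}h_t=n-h(J)$. Summing over the values of $U$ of positive probability,

$$
\begin{aligned}
\mathbf E\frac F{n+1-F}&\le\binom mn^{-1}\sum_{|J|=n-1}\sum_U\sum_{t\notin J}Pr[U|J+t]\frac{h_t}{n-h(J)}\\
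&\le\frac{Ke^\eta\,n}{m-n+1}=(1+o(1))\frac nb .
\end{aligned}\tag{11}
$$

If $a=\infty$, Theorem 3.1 supplies a hint with $\mathbf EF\ge(1-o(1))n^2/(c^2b)$. This contradicts (11).

If $a<\infty$, take the hint of Proposition 3.2 with $\rho=cz\sqrt a/2$. Then $F/(n+1)-G\to0$ in probability. The function $\psi_\rho$ is uniformly continuous, and $y\mapsto\Psi(2\rho\sqrt y)$ is concave and increasing. So (11) gives

$$\Psi(z)-o(1)\le\mathbf E\,\Psi\Big(2\rho\sqrt{\tfrac F{n+1-F}}\Big)\le\Psi(2\rho/\sqrt a)+o(1)=\Psi(cz)+o(1),$$

again a contradiction. ∎

## 4 Algorithm

We use the insert-remove algorithm of [1], with parameters $0\le\beta<\alpha\le1$, and add a noisy count.

* Include each tuple of $I$ in $V$ with probability $\alpha$, and each other tuple with probability $\beta$, all independently.
* Independently draw an integer $\tilde n$ with $Pr[\tilde n=|I|+j]\propto e^{-|j|n^{-1/4}}$.
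* Publish $(V,\tilde n)$.

If accuracy is needed only when $|I|=n$, one can set $\tilde n=n$ and publish $V$ alone.

### 4.1 Privacy Analysis

**Theorem 4.1.** *Assume (R). With $\alpha=1-\sqrt d$ and $\beta=\alpha e^{n^{-1/4}}/K$, the algorithm is $(d,\gamma)$-private for large $n$.*

**Proof:** Adding $t$ to the instance multiplies the probability of $V$ by $\alpha/\beta$ or by $(1-\alpha)/(1-\beta)$. It changes the probability of $\tilde n$ by a factor of at most $e^{n^{-1/4}}$. The combined ratio lies in $[e^{-n^{-1/4}}\sqrt d,\,K]$. For large $n$ this interval is contained in $[d/\gamma,K]$, and Proposition 2.4(a) applies. ∎

### 4.2 Utility Analysis

The estimator uses both $Q$ and its complement:

$$EST=\frac{\tilde n}2+\frac12\sum_{t\in D}q_t\,\frac{\mathbf 1\{t\in V\}-\beta}{\alpha-\beta}.$$

It can be computed from $\tilde n$, $|V|$, $|Q\cap V|$ and $|Q|$. Define

$$\sigma^2=\frac{n\alpha(1-\alpha)+(m-n)\beta(1-\beta)}{4(\alpha-\beta)^2}. \tag{12}$$

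**Theorem 4.2.** *Suppose $n\le m/2$, $\sigma=\Omega(\sqrt n)$ and $(\alpha-\beta)\sigma\to\infty$. Then the algorithm is $((1+o(1))z\sigma,\epsilon)$-accurate on all instances with $\big||I|-n\big|\le n^{2/3}$. For the parameters of Theorem 4.1, the error is $(1+o(1))\frac z2\sqrt b$.*

**Proof:** By (3), $EST-Q(I)$ equals $(\tilde n-|I|)/2$ plus a sum of independent centered terms, each bounded by $1/(\alpha-\beta)=o(\sigma)$. For every $Q$, the variance of this sum is (12) with $|I|$ in place of $n$, which is $(1+o(1))\sigma^2$. The noise in $\tilde n$ has standard deviation $O(n^{1/4})=o(\sigma)$. By the Berry–Esseen theorem, $(EST-Q(I))/\sigma$ tends to a standard normal, uniformly in $I$ and $Q$.

For the parameters of Theorem 4.1, $\alpha\to1$, $\beta\to0$ and $4\sigma^2\sim n\sqrt d+m/K\sim b$. ∎

### 4.3 Discussion

**Sampling attains Theorems 3.1 and 3.5** Let $\sqrt n/2\le\Delta=o(n)$ and $\Delta^2=o(m)$. With $\beta=0$ and $\alpha=s/n$, formula (12) gives $z\sigma=\Delta$, and $\alpha\sigma=\Theta(n/\Delta)\to\infty$. Hence a sampling rate of $(1+o(1))s/n$ is $(\Delta,\epsilon)$-accurate on the Bernoulli prior.

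For a tuple-independent adversary, the odds of an unsampled tuple grow by a factor of at most $e^{n^{-1/4}}$. If all his priors are at most $d=o(1)$, only sampled tuples can have posterior above $\gamma$. So Theorem 3.5 is tight. Under the Bernoulli prior with any $\eta$-hint, $\eta\le1$, the unsampled true tuples have expected total posterior $O(n^2/m)=o(s)$. So Theorem 3.1 is tight as well.

**A numerical comparison** The case study in [1] uses $d=10n/m$ and $\gamma=0.2$. At $\epsilon=0.05$, the general guarantee proved there is an error of about $94\sqrt n$. By Theorems 3.6 and 4.2, the asymptotic optimum for these parameters is about $6.2\sqrt n$.

## 5 Tuple Correlations

A $d$-exclusive adversary may know that a person has exactly one record among a set of candidates. Keeping almost every true tuple is then unsafe, since a lone published candidate is almost surely genuine. We determine the cost of guarding against this. As in [1], only positive leakage is prohibited. Put

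$$\Delta^*=\frac z2\sqrt{2b+2\sqrt{b^2+bn}}.$$

### 5.1 Positive results for $d$-exclusive adversaries

**Theorem 5.1.** *Assume (R). Put $y=\sqrt{b/(b+n)}$, $\alpha=1/(1+y)$ and $\beta=1/(1+yK)$. Then the algorithm of Sec. 4 is safe against $d$-exclusive adversaries. It is $((1+o(1))\Delta^*,\epsilon)$-accurate on all instances with $\big||I|-n\big|\le n^{2/3}$.*

**Proof:** Exchanging one tuple for another leaves the law of $\tilde n$ unchanged. It multiplies the probability of $V$ by at most $\frac{\alpha(1-\beta)}{\beta(1-\alpha)}=K$. Safety follows from Proposition 2.4(b).

Since $y$ is bounded away from zero and $K\to\infty$, formula (12) gives

$$4\sigma^2\sim ny+\frac{b(1+y)^2}y=2b+(n+b)y+\frac by=2b+2\sqrt{b^2+bn}.$$

Apply Theorem 4.2. ∎

When $b/n\to\infty$, these parameters approach those of optimized unary encoding [14].

### 5.2 Impossibility results for $d$-exclusive adversaries

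**Theorem 5.2.** *Assume (R). If an algorithm is safe against $d$-exclusive adversaries and $(\Delta,\epsilon)$-accurate on all instances of size $n$, then $\Delta\ge(1-o(1))\Delta^*$.*

**Proof:** Otherwise we may assume that $\Delta=c\Delta^*$ for a constant $0<c<1$, and that $b/n\to a\in(0,\infty]$. Use the uniform prior and $\eta=\sqrt{\Delta/n}\to0$.

Take any $\eta$-hint and fix a value of $U$. Let $\pi$ be the posterior on instances, and let $G=\|h\|^2/n\le1$. Because the prior is uniform, $\pi$ satisfies (2) with $K'=Ke^{2\eta}$ in place of $K$.

Separate the heavy tuples from the light ones by setting

$$\delta=\frac n{\sqrt{mb}}=o(n/b),\qquad B=\{t:h_t>\delta\},\qquad r=\frac1n\sum_{t\notin B}h_t.$$

Then $|B|\le n/\delta=o(m)$. For $|J|=n-1$, the set $H=D\setminus(B\cup J)$ has size at least $m_0:=m-n/\delta-n$. Here $m_0\sim m$, which exceeds $1/d=O(m/n)$ for large $n$. So for $t\in B\setminus J$,

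$$m_0\,\pi(J+t)\le K'\sum_{u\notin B\cup J}\pi(J+u).$$

Multiply by $h_t$, and sum over $t\in B$ and over all such $J$ not containing $t$. On the right, each instance $I$ without $t$ appears $|I\setminus B|$ times. Since $\sum_{t\notin B}h_t^2\le\delta n$, we obtain

$$m_0\,n\,(G-\delta)\le m_0\sum_{t\in B}h_t^2\le K'\,\mathbf E\Big[\,|I\setminus B|\sum_{t\in B}h_t(1-x_t)\;\Big|\;U\Big]. \tag{13}$$

Note that $\mathbf E[\,|I\setminus B|\mid U]=rn$ and $K'/m_0\sim1/b$.

*Case $a=\infty$.* The inner sum in (13) is at most $(1-r)n$, and $r(1-r)\le1/4$. Thus $\|h\|^2\le(1+o(1))n^2/(4b)$, uniformly in the hint and in $U$. But $\Delta\sim cz\sqrt b$, so Theorem 3.1 supplies a hint with $\mathbf E\|h\|^2\ge(1-o(1))n^2/(4c^2b)$. This is a contradiction.

*Case $a<\infty$.* Put $v=2a+2\sqrt{a^2+a}$. Take the hint of Proposition 3.2, with $\rho=cz\sqrt v/2$. The inner sum in (13) satisfies

$$
\begin{aligned}
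\sum_{t\in B}h_t(1-x_t)&=(1-r)n-\langle h,x\rangle+\sum_{t\notin B}h_tx_t\\
&\le(1-r-G+\delta)n+|\langle h,x-h\rangle| .
\end{aligned}\tag{14}
$$

We have $|I\setminus B|\le n$, $r(1-r-G)\le(1-G)^2/4$ and $\mathbf E|\langle h,x-h\rangle|=o(n)$. Hence (13) and (14) give

$$G\le\frac{(1-G)^2}{4a}+\zeta, \tag{15}$$

where $\zeta\to0$ in probability.

The function $g-(1-g)^2/(4a)$ is strictly increasing on $[0,1]$. It vanishes at $g^*=1/(1+v)$, because $v^2=4a(1+v)$. So (15) implies that $\max(G-g^*,0)\to0$ in probability. Proposition 3.2 now gives

$$\Psi(z)\le\psi_\rho(g^*)=\Psi(2\rho/\sqrt v)=\Psi(cz),$$

a contradiction. ∎

By Proposition 2.4(b), the same $\Delta^*$ is the optimal error under indistinguishability with ratio $K$ for the exchange of one tuple. This is the privacy notion of the strong impossibility theorem in [1].

## 6 Conclusions

The boundary between privacy and utility lies at $d=\Theta(n/m)$. Throughout the regime (R), suitably tuned random insertions and deletions attain the optimal leading constant among all algorithms. Guarding against exclusions multiplies the optimal error by $\sqrt{2+2\sqrt{1+n/b}}$, which is more than 2. Beyond the boundary, every accurate algorithm discloses as many tuples as a raw sample of the same accuracy.

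The results are asymptotic, with $\epsilon$ and $\gamma$ fixed, and the adversaries compute exact posteriors. Explicit finite-size bounds and efficient attacks with the same constants remain open.

## A Lemmas for the Strong Impossibility Result

We use three standard facts.

* **Pinsker's inequality:** $TV\le\sqrt{KL/2}$.
* **Berry–Esseen:** suppose independent centered variables are bounded by $C$ and their sum has variance $\sigma^2$. Then the distribution function of the standardized sum is uniformly within $O(C/\sigma)$ of $\Phi$.
* **Relative entropy of signs:** for signs with means $\mu$ and $\mu'$, where $|\mu'|\le1/2$, the bound $KL\le\chi^2$ gives

$$KL\le\frac{(\mu-\mu')^2}{1-\mu'^2}\le2(\mu-\mu')^2. \tag{16}$$

**Lemma A.1.** *Let $A_0,\dots,A_N$ be disjoint events, and let $P_i(A_i)\ge1-\epsilon'$ for all $i$, where $\epsilon'\in[0,1]$. Then $TV(P_i,P_{i+1})\ge1-\epsilon'-1/N$ for some $i<N$.*

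**Proof:** With $C_i=A_0\cup\dots\cup A_i$,

$$(N+1)(1-\epsilon')\le\sum_iP_i(A_i)=P_N(C_N)+\sum_{i<N}\big(P_i(C_i)-P_{i+1}(C_i)\big).$$

The right side is at most $1+N\max_iTV(P_i,P_{i+1})$. ∎

The next lemma adapts pinning [9, 10]. It reveals no tuple, and its bounds do not depend on $m$.

**Lemma A.2.** *Take any regular prior and any algorithm. Let $\eta\le1$ and $\eta\sqrt n\to\infty$. There is an $\eta$-hint such that, for $x'$ a conditionally independent copy of $x$ given $U$,*

$$\mathbf E|\langle x-h,x'-h\rangle|=o(n),\qquad\mathbf E|\langle h,x-h\rangle|=o(n).$$

**Proof:** Let $Z$ be a probe of bias $\theta=\eta/2$, and let $p_u=Pr[u\in I]$. For $S\subseteq D$ put

$$e(S)=\mathbf E\big\|\mathbf E[x\mid V,Z_S]\big\|^2\in[0,n].$$

Choose $S$ to maximize $e(S)-\theta\sqrt n\sum_{u\in S}p_u$. The hint is $Z_S$, and $U=(V,Z_S)$. Comparison with the empty set gives

$$\sum_{u\in S}p_u\le\sqrt n/\theta=o(n).$$

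Let $C_{tu}=\mathbf{Cov}(x_t,x_u\mid U)$. For $u\notin S$ we have $\mathbf{Cov}(x_t,Z_u\mid U)=\theta C_{tu}$ and $\mathbf{Var}(Z_u\mid U)\le1$. By Cauchy–Schwarz, the variance of $\mathbf E[x_t\mid U,Z_u]$ given $U$ is at least $\theta^2C_{tu}^2$. Maximality of $S$ then gives

$$\theta^2\,\mathbf E\sum_tC_{tu}^2\le e(S+u)-e(S)\le\theta\sqrt n\,p_u .$$

So $\Sigma=\sum_{t,u\notin S}C_{tu}^2$ satisfies $\mathbf E\Sigma\le n^{3/2}/\theta=o(n^2)$.

Split each of the two inner products into its parts on $S$ and off $S$. On $S$, each part has expected absolute value at most

$$\sum_{u\in S}\mathbf E|x_u-h_u|\le2\sum_{u\in S}p_u=o(n).$$

Off $S$, the first has second moment $\mathbf E\Sigma=o(n^2)$. The second has second moment

$$\mathbf E\sum_{t,u\notin S}h_th_uC_{tu}\le\mathbf E\big[\|h\|^2\sqrt\Sigma\big]\le\sqrt{\mathbf E|I|^2\;\mathbf E\Sigma}=o(n^2).\qquad∎$$

**Lemma A.3.** *Let $P,P'$ be product laws on $\{\pm1\}^D$ with mean vectors $\mu,\mu'\in[-\theta,\theta]^D$, where $\theta\le1/2$. Then, with an absolute implied constant,*

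$$TV(P,P')\le\Psi(\|\mu-\mu'\|/2)+O(\sqrt\theta).$$

**Proof:** Put $\ell=\|\mu-\mu'\|$. If $\ell\le\sqrt\theta$, use (16) and Pinsker's inequality.

Otherwise write $\Lambda=\ln(P/P')=\sum_t\Lambda_t$, where

$$\Lambda_t=\ln\frac{1+\mu_tq_t}{1+\mu_t'q_t}=O(\theta).$$

The relative entropy between two signs has second derivative $1/(1-w^2)$ in its first mean $w$. By Taylor's theorem, $\Lambda$ has mean $(1+O(\theta^2))\ell^2/2$ under $P$ and mean $-(1+O(\theta^2))\ell^2/2$ under $P'$.

Also, $\Lambda_t$ is a constant plus $(\operatorname{artanh}\mu_t-\operatorname{artanh}\mu'_t)\,q_t$. So under either law, $\Lambda$ has variance $(1+O(\theta^2))\ell^2$, which is at least $\frac34\ell^2$.

The Berry–Esseen error is $O(\theta/\ell)=O(\sqrt\theta)$. Rescaling the argument of $\Phi$ by $1+O(\theta^2)$ changes its value by $O(\theta^2)$, uniformly. Hence

$$TV(P,P')=P(\Lambda>0)-P'(\Lambda>0)=\Phi(\ell/2)-\Phi(-\ell/2)+O(\sqrt\theta).\qquad∎$$
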